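# Limits of Gradient-Norm Bandit Sampling for Adaptive Training Algorithms under Convex and Strongly Convex Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—AdaBeliefBS and SAdamBS combine coordinate-wise step sizes with a bandit sampler that favors examples with large gradient norms. We determine how much this combination can cost in dimension $d$, when each of the $N$ sampling probabilities is at least $\theta/N$ and the horizon $T$ tends to infinity. For batch size one, the results are as follows. On linear losses with fixed gradient magnitudes, every optimizer fed by such a sampler can exceed the regret bound of uniformly sampled AdaGrad by a factor of order $\min\{d^{1/4},\theta^{-1/2}\}$, and this order is tight. On strongly convex finite sums with nondegenerate gradient noise at a stationary minimizer, we find the exact step size $\alpha^*$ that separates logarithmic from polynomial worst-case regret for SAdamBS. If $\alpha<\alpha^*$ is large enough to guarantee logarithmic regret under uniform sampling, the worst-case regret exponent is exactly $\frac12(1-\alpha/\alpha^*)$. With the best step size, the worst-case coefficient of $\log T$ has order $d\min\{\sqrt d,1/\theta\}$, whereas uniform sampling achieves order $d$.**

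***Index Terms*—Bandit Sampling, Adaptive Gradient Methods, Strong Convexity, Regret Lower Bounds.**

## I. Introduction

Training a large model requires a rule for choosing examples and a rule for turning their gradients into steps. Adam [3], AdaBelief [4] and SAdam [5] refine the second rule by giving each coordinate its own step size. Bandit sampling refines the first by learning a distribution that reduces the second moment of the gradient estimate.

Liu, Wu and Mozafari [2] combined the two ideas in AdamBS. Zhou *et al.* [1] extended the combination to AdaBeliefBS for convex losses and to SAdamBS for strongly convex losses. They obtained regret bounds that improve on those for uniform sampling under a heavy-tailed feature model, and suggested that bandit sampling should benefit most training algorithms.

The two rules, however, respond to different quantities. The sampler reduces the *sum* of the coordinate second moments, and it may do so by enlarging some of them. This matters most for SAdamBS, which divides by the second-order momentum without a square root. A coordinate with second moment $\sigma_i^2$ receives a step size close to $\alpha/(\sigma_i^2t)$, and the constant in a $1/t$ step size governs the exponent of convergence. A sampler that succeeds at its own task can therefore destroy the logarithmic regret of the optimizer.

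We measure this effect with matching lower and upper bounds. Let $K$ be the batch size, let $\theta/N$ be the probability floor, and put $\chi=\min\{\sqrt d,1/\theta\}$. All results concern large $T$ with the other parameters fixed. The lower bounds hold for every sampler that respects the floor and has the $O(\sqrt T)$ guarantee used in [1], [2]. Our contributions are as follows.

- Under convex conditions, every optimizer, including AdaBeliefBS, can lose a factor of order $\sqrt{\chi/K}$ against the bound of uniformly sampled AdaGrad. For $K\le\chi$, this is tight on linear losses with fixed gradient magnitudes.
- Consider $\lambda$-strongly convex finite sums whose partial derivatives are bounded by $G$ and which are regular in the sense of Definition 2. For an explicit $\kappa\in[\chi/4,\chi]$ and $K\le\kappa$, the threshold for logarithmic regret of SAdamBS is exactly $\alpha^*=\kappa G^2/(2K\lambda)$.
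- In the same setting, the worst-case regret exponent is $\frac12(1-\alpha/\alpha^*)$ for $G^2/(2\lambda)<\alpha<\alpha^*$. With the best $\alpha$, the worst-case coefficient of $\log T$ has order $\kappa dG^2/(K\lambda)$.
- On regular problems, feeding the sampler maximum norms instead of Euclidean norms restores the asymptotic guarantee of uniform sampling.

**Notations.** The norm $\|\cdot\|$ is Euclidean, and squares and quotients of vectors are taken element-wise. We write $\mathbb E_t$ for expectation conditional on everything before the draws of round $t$. Positive constants $c,C$ may change from line to line. They may depend on the problem and the hyper-parameters, but never on $t$ or $T$.

## II. Related Work

### A. Adaptive Gradient Optimization Algorithms

AdaGrad [6] has a regret bound that adds up the coordinate root-mean-square gradients. Levy and Duchi [7] studied the geometries in which such diagonal scaling is optimal. For strongly convex losses, SC-Adagrad [8] and SAdam [5] achieve regret $O(\alpha d\log T)$ once $\alpha$ is at least a constant multiple of $G^2/\lambda$.

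The logarithmic bound for SAdamBS [1, Theorem 4] assumes Condition 3 of [5], which limits the growth of the second-order momentum. Importance weights can reach $1/\theta$, so the sufficient step size given in [5] becomes of order $G^2/(\theta^2\lambda)$. We show that the factor $\theta^{-2}$ can be lowered to order $\kappa/K$ on regular problems with $K\le\kappa$, and no further.

It is classical that a $1/t$ step size with too small a constant converges slowly [9], [10], and our lower bound uses this mechanism. Here the constant is produced by two interacting adaptive procedures, and the task is to identify it and its worst value.

### B. Sampling Methods

Importance sampling for SGD was analyzed in [11], [12]. Needell, Srebro and Ward [12] showed that sampling by smoothness constants can enlarge the noise term, and they controlled this by mixing with the uniform distribution. Bandit samplers were introduced in [13], [14]. Later work competes with the whole simplex [15] or with changing distributions [16], [17]. These guarantees concern the total second moment.

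Lahire [18] discussed how the merits of a sampling scheme depend on the optimizer. We know of no earlier regret lower bound, step-size threshold or exact exponent for the combinations in [1], [2].

## III. Preliminaries

### A. Online Learning

In round $t$, the optimizer chooses $\mathbf x_t$ in a compact convex set $\mathcal F\subset\mathbb R^d$ and suffers the loss $f_t=\frac1N\sum_{j=1}^Nf_t^j$. Its regret is
$$R(T)=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal F}\sum_{t=1}^Tf_t(\mathbf x).$$

### B. Mini-batch Gradient Estimates

Fix $\theta\in(0,1)$ and $p_{\min}=\theta/N$. Let $\mathcal P$ be the set of distributions on the examples with all entries at least $p_{\min}$. The indices $I_t^1,\dots,I_t^K$ are drawn independently from $p_t\in\mathcal P$, and only their gradients are observed. With $\mathbf g_t^j=\nabla f_t^j(\mathbf x_t)$, the estimate
$$\hat G_t=\frac1K\sum_{k=1}^K\frac{\mathbf g_t^{I_t^k}}{Np_t^{I_t^k}}$$
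is unbiased, and
$$\mathbb E_t\hat G_{t,i}^2=\frac1{KN^2}\sum_{j=1}^N\frac{(g_{t,i}^j)^2}{p_t^j}+\Big(1-\frac1K\Big)\big(\partial_if_t(\mathbf x_t)\big)^2.\tag{1}$$

### C. Bandit Sampling

Fix $q\in[1,\infty]$, suppose that $\|\mathbf g_t^j\|_q\le L$, and let $V_t(p)=\sum_j\|\mathbf g_t^j\|_q^2/p^j$. The algorithms of [1], [2] use $q=2$.

**Definition 1:** A *norm sampler* is a rule that chooses $p_t\in\mathcal P$ before the draws of round $t$ and satisfies
$$\mathbb E\sum_{t=1}^T\big[V_t(p_t)-V_t(p)\big]\le B\sqrt T\qquad\text{for every fixed }p\in\mathcal P.\tag{2}$$
The rule may depend on $T$. The constant $B$ does not depend on $T$, $p$ or the loss sequence.

The *EXP3 sampler* of [1], [2] starts from the uniform distribution $p_1$. If example $j$ is drawn $n_t^j$ times in round $t$, it sets
$$\hat l_t^j=\frac{n_t^j}{Kp_t^j}\Big(\frac{L^2}{p_{\min}^2}-\frac{\|\mathbf g_t^j\|_q^2}{(p_t^j)^2}\Big),\qquad p_{t+1}=\arg\min_{p\in\mathcal P}D\big(p\,\|\,p_te^{-\alpha_p\hat l_t}\big).$$
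Here $D(p\|w)=\sum_j[p^j\log(p^j/w^j)-p^j+w^j]$, and $\alpha_p=c_p/\sqrt T$ for an arbitrary constant $c_p>0$. The pseudo code in [1] opens with a line that uses all $N$ gradients. We omit it, since it is unavailable under bandit feedback.

The following is the standard mirror descent estimate for this rule (see [2], [13]).

**Lemma 1:** For every $p\in\mathcal P$, the EXP3 sampler satisfies
$$D(p\|p_{t+1})\le D(p\|p_t)+\alpha_p\langle p-p_t,\hat l_t\rangle+C\alpha_p^2,\qquad \mathbb E_t\langle p-p_t,\hat l_t\rangle\le V_t(p)-V_t(p_t).$$
In particular, it is a norm sampler.

*Proof.* A Bregman projection onto $\mathcal P$ does not increase the divergence from $p$. The first inequality then follows from $0\le\hat l_t^j\le C$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The second follows from the convexity of $V_t$, because $\mathbb E_t\hat l_t-\nabla V_t(p_t)$ is a multiple of the all-ones vector. Summing over $t$ gives (2). ■

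We also record two facts about the distribution that the sampler seeks. For positive $a_1,\dots,a_N$, the function $V_*(p)=\sum_ja_j^2/p^j$ is strongly convex on $\mathcal P$. Let $p_*$ be its minimizer. The optimality conditions give, for some $\omega>0$,
$$u_j:=Np_*^j=\max\{\theta,\omega a_j\},\qquad V_*(p)-V_*(p_*)\ge c\|p-p_*\|^2.\tag{3}$$

## IV. Limits of Bandit Sampling for Convex Optimization

In this section, $q=2$ and $\mathcal F=[-1,1]^d$. Let $A$ be a nonnegative $N\times d$ matrix with no zero row. A sequence of linear losses *has profile $A$* if $|g_{t,i}^j|=A_{ji}$ for all $t,j,i$. The signs are arbitrary but fixed in advance. Put
$$s_i=\Big(\frac1N\sum_jA_{ji}^2\Big)^{1/2},\qquad\Lambda=\sum_is_i.$$

On this cube, diagonal AdaGrad with step size $\sqrt2$ satisfies $\sum_t\langle\hat G_t,\mathbf x_t-\mathbf x\rangle\le2\sqrt2\sum_i(\sum_t\hat G_{t,i}^2)^{1/2}$ for every input sequence and every $\mathbf x\in\mathcal F$ [6]. Hence
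$$\mathbb ER(T)\le2\sqrt2\sum_i\Big(\sum_t\mathbb E\hat G_{t,i}^2\Big)^{1/2}.\tag{4}$$
Under uniform sampling, this is at most $2\sqrt2\Lambda\sqrt T$. We first show that a norm sampler can put this bound out of reach of every optimizer.

**Theorem 1:** For every even $N$ and every $d$, there is a profile $A$ with the following property. For every norm sampler, every optimizer and all large $T$, some loss sequence with profile $A$ gives
$$\mathbb ER(T)\ge\frac1{20}\sqrt{\frac\chi K}\,\Lambda\sqrt T.$$
The sampler and the optimizer may know $A$.

*Proof.* Let half of the rows be $\mathbf e_1$, and let the other half, called dense, be $\mathbf 1/d$. Then $\Lambda\le\sqrt2$. The row norms $a_j$ are $1$ and $d^{-1/2}$, and $V_t=V_*$ for all $t$. By (2), (3) and the Cauchy–Schwarz inequality,
$$\sum_t\mathbb E\|p_t-p_*\|\le CT^{3/4}.\tag{5}$$
The dense examples have total mass $\max\{\theta/2,1/(1+\sqrt d)\}\le1/\chi$ under $p_*$. For large $T$, the expected number of rounds in which a dense example is drawn is therefore at most $n=2KT/\chi$.

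We now use Assouad's method [19]. Let $\epsilon=(6n)^{-1/2}$, and draw $\mathbf z$ uniformly from $\{\pm1\}^d$. In each round, all dense examples share a fresh sign vector whose entries are independent with means $\epsilon z_i$. The other examples share a fresh unbiased sign. Comparing with the point $-\mathbf z$ gives
$$\mathbb ER(T)\ge\frac{\epsilon}{2d}\sum_{t,i}\mathbb E(1+z_ix_{t,i}).$$

Consider two values of $\mathbf z$ that differ only in coordinate $i$. By the chain rule, the KL divergence between the two laws of the observations is at most
$$n\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3n\epsilon^2=\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Since $|x_{t,i}|\le1$, it follows that $\mathbb E(1+z_ix_{t,i})\ge1/2$. Thus $\mathbb ER(T)\ge\epsilon T/4=\sqrt{\chi T/(192K)}$. Some fixed sign sequence attains at least this average, and $\Lambda\le\sqrt2$ gives the claim. ■

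The next theorem shows that this factor has the right order when $K\le\chi$.

**Theorem 2:** For every profile $A$ and every loss sequence with that profile, AdaGrad with any norm sampler satisfies
$$\mathbb ER(T)\le2\sqrt2\Big(1+2\sqrt{\chi/K}+o(1)\Big)\Lambda\sqrt T.$$

*Proof.* Let $a_j$ be the Euclidean norm of row $j$. Then (5) holds again. By (1), (4) and (5), it suffices to prove
$$\Lambda_*:=\sum_i\Big(\frac1N\sum_j\frac{A_{ji}^2}{u_j}\Big)^{1/2}\le2\sqrt\chi\,\Lambda.$$
Since $u_j\ge\theta$, we have $\Lambda_*\le\Lambda/\sqrt\theta$. It remains to prove $\Lambda_*\le2d^{1/4}\Lambda$ when $\theta<1/2$.

The mean of the $u_j$ is $1$, and the mean of the $a_j$ is at most $\Lambda$. So (3) gives $1\le\theta+\omega\Lambda$, and hence $1/u_j\le2\Lambda/a_j$. Put $w_i=s_i+\Lambda/d$ and $k_j^2=\sum_iA_{ji}^2/w_i$. Then
$$\sum_iw_i=2\Lambda,\qquad k_j\le a_j\sqrt{d/\Lambda},\qquad\frac1N\sum_jk_j^2\le\Lambda.$$
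The Cauchy–Schwarz inequality now yields
$$\Lambda_*^2\le\frac{2\Lambda}N\sum_j\frac{k_j^2}{u_j}\le4\Lambda^2\sqrt{d/\Lambda}\cdot\frac1N\sum_jk_j\le4\sqrt d\,\Lambda^2.\qquad■$$

## V. Limits of Bandit Sampling for Strongly Convex Optimization

We now train on a fixed dataset, so that $f_t^j=f^j$ and $f_t=F$. SAdamBS [1, Algorithm 3] starts from $\mathbf x_1\in\mathcal F$ and $\mathbf m_0=\mathbf v_0=\mathbf 0$, and computes
$$\begin{aligned}\mathbf m_t&=\beta_{1t}\mathbf m_{t-1}+(1-\beta_{1t})\hat G_t,&\mathbf v_t&=\beta_{2t}\mathbf v_{t-1}+(1-\beta_{2t})\hat G_t^2,\\ S_t&=t\mathbf v_t+\delta\mathbf 1,&\mathbf x_{t+1}&=\Pi_{\mathcal F,S_t}\big(\mathbf x_t-\alpha\mathbf m_t/S_t\big).\end{aligned}\tag{6}$$
The projection uses the norm $(\sum_iS_{t,i}x_i^2)^{1/2}$. We take the schedules of [5], namely $\beta_{1t}=\beta_1\nu^{t-1}$ and $\beta_{2t}=1-\gamma/t$. The constants $\beta_1\in[0,1)$, $\nu\in(0,1)$, $\gamma\in(0,1]$ and $\alpha,\delta>0$ do not depend on $T$.

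**Definition 2:** A problem is *regular* if the following hold.

1. Each $f^j$ is continuously differentiable and $\lambda$-strongly convex, with $\|\nabla f^j\|_\infty\le G$ on $\mathcal F$.
2. The minimizer $\mathbf x^*\in\mathcal F$ satisfies $\nabla F(\mathbf x^*)=\mathbf 0$.
3. The matrix with rows $\mathbf b^j=\nabla f^j(\mathbf x^*)$ has no zero row and no zero column.

A regular problem is *quadratic* if $f^j(\mathbf x)=\frac\lambda2\|\mathbf x\|^2+\langle\mathbf b^j,\mathbf x\rangle$, $\sum_j\mathbf b^j=\mathbf 0$ and $\mathcal F=[-\rho,\rho]^d$ for some $\rho>0$.

For a regular problem, define $p_*$ by (3) with $a_j=\|\mathbf b^j\|_q$. The coordinate second moments at the optimum are
$$\sigma_i^2=\frac1{KN}\sum_j\frac{(b_i^j)^2}{u_j},\qquad\sigma^2=\max_i\sigma_i^2.$$
We first find the largest possible value of $\sigma^2$. Let $r=d^{1/q}$ and
$$\kappa=\max_{z\ge\theta}\frac{(1+r)z-1}{rz^2}.\tag{7}$$
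The maximum is attained at $z_*=\max\{\theta,2/(1+r)\}$, and $1/(2z_*)\le\kappa\le1/z_*$. Consequently,
$$\tfrac14\min\{r,1/\theta\}\le\kappa\le\min\{r,1/\theta\}.$$
When $\theta\le2/(1+r)$, we have $\kappa=(1+r)^2/(4r)$. This is the constant in the Kantorovich inequality [20], and the next proof adapts the usual chord argument for that inequality.

**Lemma 2:** Every regular problem has $\sigma^2\le\kappa G^2/K$. Quadratic problems with suitable $N$ and $\rho$ come arbitrarily close to this value.

*Proof.* By scaling, take $G=1$, so that $|b_i^j|\le\min\{1,a_j\}$ and $a_j\le r$. Put $z=\max\{\theta,\omega\}$ and
$$\psi(u)=\frac{(1+r)z-u}{rz^2}.$$
By (3), $u_j\le rz$. There are two cases.

- If $u_j\ge z$, then $(u_j-z)(rz-u_j)\ge0$, and so $(b_i^j)^2/u_j\le1/u_j\le\psi(u_j)$.
- If $u_j<z$, then $z=\omega$ and $|b_i^j|\le a_j\le u_j/z$. Hence $(b_i^j)^2/u_j\le1/z=\psi(z)\le\psi(u_j)$.

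The function $\psi$ is affine and the $u_j$ have mean $1$. Therefore $K\sigma_i^2\le\psi(1)\le\kappa$.

For the converse, let a fraction $\pi$ of the rows be $\pm(1-\iota)G\mathbf e_1$, and let the others be $\pm(1-\iota)G\mathbf 1$. Balance the signs within each group, and take $\rho=\iota G/\lambda$ with $\iota\in(0,1)$. For every rational $\pi\in(0,1)$ and suitable $N$, this is a quadratic problem. The two groups have
$$u=\max\Big\{\theta,\frac1{\pi+(1-\pi)r}\Big\},\qquad u'=\frac{1-\pi u}{1-\pi},$$
and
$$K\sigma_1^2=(1-\iota)^2G^2\Big(\frac\pi u+\frac{1-\pi}{u'}\Big).$$
If $r=1$, the last bracket equals $1=\kappa$. If $r>1$, let $\pi$ tend to $(r-1/z_*)/(r-1)\in[\frac12,1)$. Then $u\to z_*$ and $u'\to rz_*$, so the bracket tends to $\kappa$. Finally, let $\iota\to0$. ■

The next two theorems express the regret in terms of $\sigma^2$.

**Theorem 3:** Run (6) on a quadratic problem, with any $\alpha>0$ and any norm sampler. Then
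$$\liminf_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\ge\frac{\alpha d}8.\tag{8}$$
If $2\alpha\lambda<\sigma^2$, then moreover
$$\mathbb ER(T)\ge T^{\frac12(1-2\alpha\lambda/\sigma^2)-o(1)}.\tag{9}$$

Appendix B proves Theorem 3.

**Theorem 4:** Run (6) on a regular problem, with $\alpha>G^2/(2\lambda)$ and the EXP3 sampler. Then
$$\mathbb ER(T)\le T^{\frac12\max\{0,\,1-2\alpha\lambda/\sigma^2\}+o(1)}.\tag{10}$$
If also $2\alpha\lambda>\sigma^2$, then, with $\bar\sigma=\max\{G,\sigma\}$,
$$\limsup_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\le\frac{\alpha^2\lambda d}{\gamma(2\alpha\lambda-\bar\sigma^2)}.\tag{11}$$
Under uniform sampling, (11) holds with $\bar\sigma=G$ for every $\alpha>G^2/(2\lambda)$.

Appendix C proves Theorem 4. The factor $\frac12$ in the exponent arises because the EXP3 sampler needs about $\sqrt T$ rounds to move away from the uniform distribution. The slow phase begins only after that.

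Combining these theorems with Lemma 2 gives the main result.

**Corollary 1:** Suppose that $K\le\kappa$, and put $\alpha^*=\kappa G^2/(2K\lambda)$. Take suprema over all regular problems with the given $d,G,\lambda$, keeping $\theta$ fixed. SAdamBS with the EXP3 sampler has the following properties.

1. If $\alpha>\alpha^*$, then $\mathbb ER(T)=O(\log T)$ on every regular problem. If $\alpha<\alpha^*$, then $\mathbb ER(T)$ grows polynomially on some quadratic problem.
2. If $G^2/(2\lambda)<\alpha<\alpha^*$, then
$$\sup\ \limsup_{T\to\infty}\frac{\log\mathbb ER(T)}{\log T}=\frac12\Big(1-\frac\alpha{\alpha^*}\Big).$$
3. The best step size for the class satisfies
$$\frac{\kappa dG^2}{16K\lambda}\le\inf_{\alpha>0}\ \sup\ \limsup_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\le\frac{\kappa dG^2}{\gamma K\lambda}.$$

All three lower bounds hold for every norm sampler.

*Proof.* By Lemma 2, the supremum of $\sigma^2$ is $2\lambda\alpha^*\ge G^2$, and quadratic problems approach it. Parts 1 and 2 follow from (9)–(11). For the lower bound in part 3, use (9) when $\alpha<\alpha^*$ and (8) when $\alpha\ge\alpha^*$. For the upper bound, take $\alpha=2\alpha^*$ in (11). ■

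Thus, for $q=2$, $K=1$ and $\theta\le d^{-1/2}$, the tuned worst-case coefficient of $\log T$ has order $d^{3/2}G^2/\lambda$. Uniform sampling with $\alpha=G^2/\lambda$ has coefficient at most $dG^2/(\gamma\lambda)$.

The possible gain is much smaller than this loss. At a common step size $\alpha\ge G^2/\lambda$, inequalities (8) and (11) show that a norm sampler lowers the coefficient on a quadratic problem by a factor of at most $8/\gamma$. This holds however heavy-tailed the rows $\mathbf b^j$ are.

The loss can be avoided by changing the feedback.

**Corollary 2:** With $q=\infty$ and the EXP3 sampler, (11) holds with $\bar\sigma=G$ for every regular problem, every $K$ and every $\alpha>G^2/(2\lambda)$. For $K=1$ and $d\ge2$, no finite $q$ has this property.

*Proof.* If $q=\infty$, then $r=\kappa=1$, so $\sigma\le G$ by Lemma 2. If $q<\infty$ and $d\ge2$, then $r>1$. The function maximized in (7) equals $1$ at $z=1$ and has negative derivative there. Since $\theta<1$, we get $\kappa>1$, and Corollary 1 applies. ■

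## VI. An Explicit Example

Four examples suffice to exhibit the failure. Take $q=2$, $K=1$ and $\theta\le2/(1+\sqrt d)$, and consider the losses
$$\frac\lambda2\|\mathbf x\|^2\pm(1-\iota)Gx_1,\qquad\frac\lambda2\|\mathbf x\|^2\pm(1-\iota)G\sum_{i=1}^dx_i$$
on $[-\iota G/\lambda,\iota G/\lambda]^d$.

In units of $(1-\iota)^2G^2$, the distribution $p_*$ lowers the total second moment at the optimum from $(1+d)/2$ to $(1+\sqrt d)^2/4$. It also raises the second moment of the first coordinate from $1$ to $\kappa=(1+\sqrt d)^2/(4\sqrt d)$.

Now set $\beta_1=0$, $\gamma=1$ and $\alpha=G^2/\lambda$, a choice for which [5] guarantees logarithmic regret for SAdam. For small $\iota$, SAdamBS has polynomial regret exactly when $\kappa>2$, that is, when $d\ge34$. Table I evaluates the exponent $\frac12(1-2/\kappa)$, which is approached as $\iota\to0$.

**TABLE I.** Regret growth at the step size $\alpha=G^2/\lambda$.

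| $d$ | $\kappa$ | SAdam | SAdamBS |
|---|---|---|---|
| $33$ | $1.980$ | logarithmic | logarithmic |
| $100$ | $3.025$ | logarithmic | exponent $0.169$ |
| $10^4$ | $25.50$ | logarithmic | exponent $0.461$ |

This does not contradict [1, Theorem 4] if its growth condition is imposed on the importance-weighted estimates. It does show that SAdamBS cannot in general use the step size of SAdam.

## VII. Conclusion and Future Work

Reducing the total gradient variance can slow down a coordinate-wise optimizer. With batch size one and a small floor, the worst-case loss on the classes studied here has order $d^{1/4}$ under convex conditions. Under strongly convex conditions, it has order $d^{1/2}$ for a retuned SAdamBS, and without retuning the regret can become polynomial. A better bandit algorithm for the same objective and floor does not remove these losses.

Our results are asymptotic in $T$ and do not rule out gains early in training. The matching convex upper bound is for AdaGrad on fixed profiles, and Theorem 4 requires regularity and $\alpha>G^2/(2\lambda)$. Exact rates for smaller step sizes, and for problems whose gradient noise vanishes at the optimum, remain open.

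## Appendix

### A. Common Estimates

Consider (6) on a regular problem. Write $Q_i(\mathbf x_t,p_t)$ for the right side of (1). The function $Q_i$ is continuous on $\mathcal F\times\mathcal P$, and $Q_i(\mathbf x^*,p_*)=\sigma_i^2$. We have $\|\hat G_t\|_\infty\le G/\theta$ and $\|\mathbf m_t-\hat G_t\|\le C\nu^t$. Moreover,
$$S_{t,i}-S_{t-1,i}=(1-\gamma)v_{t-1,i}+\gamma\hat G_{t,i}^2,\qquad\delta+\gamma\sum_{s\le t}\hat G_{s,i}^2\le S_{t,i}\le C(t+1).\tag{12}$$

*Concentration.* Given a fixed finite family of bounded martingale difference sequences, let $\mathcal E$ be the following event: for every sequence, every sum over $n$ consecutive rounds has absolute value at most $\sqrt n\log T$. Azuma's inequality and a union bound give $\mathbb P(\mathcal E^c)\le T^{-3}$ for large $T$. The family always includes $\hat G_{t,i}^2-Q_i(\mathbf x_t,p_t)$ for every $i$.

*Averaging.* Let $1\le n<t$. Suppose that $\hat G_{s,i}^2=\sigma_i^2+X_s+X_s'$ with $|X_s'|\le\epsilon$ for $n<s\le t$. Then
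$$|v_{t,i}-\sigma_i^2|\le C\Big(\frac nt\Big)^\gamma+\epsilon+\frac1n\max_{n<k\le t}\Big|\sum_{s=n+1}^kX_s\Big|.\tag{13}$$
To see this, unroll the recursion for $v_{t,i}$ back to time $n$. The weight of $v_{n,i}$ is $\prod_{k=n+1}^t(1-\gamma/k)\le(2n/t)^\gamma$. The weight of $\hat G_{s,i}^2$ is $\frac\gamma s\prod_{k=s+1}^t(1-\gamma/k)$, which is nonincreasing in $s$ and at most $1/n$. All the weights together sum to one, so summation by parts gives (13).

### B. Proof of Theorem 3

Here $\mathbf x^*=\mathbf 0$ and $R(T)=\frac\lambda2\sum_t\|\mathbf x_t\|^2$. Both claims are immediate along horizons with $\mathbb ER(T)>\sqrt T$. We therefore assume $\mathbb ER(T)\le\sqrt T$.

*Step 1: The sampler determines the step sizes.* We have $\big|\|\mathbf g_t^j\|_q^2-a_j^2\big|\le C\|\mathbf x_t\|$. By (3),
$$V_t(p_t)-V_t(p_*)\ge c\|p_t-p_*\|^2-C\|\mathbf x_t\|\|p_t-p_*\|\ge\frac c2\|p_t-p_*\|^2-C\|\mathbf x_t\|^2.$$
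Together with (2), this gives
$$\mathbb EW\le C\sqrt T,\qquad\text{where }W=\sum_{t=1}^T\big(\|p_t-p_*\|^2+\|\mathbf x_t\|^2\big).\tag{14}$$
By Markov's inequality, the event $\mathcal E'=\mathcal E\cap\{W\le\sqrt T\log T\}$ has probability $1-o(1)$.

Fix $\epsilon\in(0,\frac12)$ and $t_1=\lceil T^{1/2+\epsilon}\rceil$. Fix also a coordinate $i$, and drop it from $x_{t,i}$, $S_{t,i}$ and $\hat G_{t,i}$. On a quadratic problem $Q_i$ is Lipschitz, so
$$\sum_{s\le t}|Q_i(\mathbf x_s,p_s)-\sigma_i^2|\le C\sqrt{tW}.$$
For $t\ge t_1/4$ and large $T$, we have $\sqrt T\log T\le t^{1-\epsilon}$. On $\mathcal E'$, every interval sum of $\hat G_s^2-\sigma_i^2$ within $[1,t]$ is then at most $Ct^{1-\epsilon/2}$ in absolute value. Applying (13) with $X_s'=0$ and $n=\lceil t^{1-\epsilon/4}\rceil$ gives
$$S_t=\sigma_i^2t\big(1+O(t^{-\gamma\epsilon/4})\big)\qquad\text{on }\mathcal E',\quad t_1/4\le t\le T.\tag{15}$$

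The projection onto the cube clips each coordinate separately. By (15), $|x_{s+1}-x_s|\le C/s$ on $\mathcal E'$ for $s\ge t_1/4$. If $|x_t|=\rho$ for some $t\in[t_1,T]$, then $|x_s|\ge\rho/2$ in the preceding $ct$ rounds. This would give $W\ge ct_1$, which is impossible on $\mathcal E'$. Hence no clipping occurs in this range.

*Step 2: A martingale representation.* Put $\mu=\alpha\lambda/\sigma_i^2$ and $\xi_s=\hat G_s-\lambda x_s$. The $\xi_s$ are bounded martingale differences. For $s\ge t_1$, let $\eta_s$ be $\alpha/S_{s-1}$ truncated to the interval with endpoints
$$\frac{\alpha}{\sigma_i^2s}\big(1\pm s^{-\gamma\epsilon/8}\big).$$
Then $\eta_s$ is known before the draws of round $s$. By (15), the truncation is inactive on $\mathcal E'$, and on that event
$$x_{s+1}=(1-\lambda\eta_s)x_s-\eta_s\xi_s+O(s^{-2}).$$

Define
$$P_t=\prod_{s=t_1}^{t-1}(1-\lambda\eta_s),\qquad M_t=\sum_{s=t_1}^{t-1}\frac{\eta_s\xi_s}{P_{s+1}},\qquad w_s=\frac1s\Big(\frac s{t_1}\Big)^\mu,\qquad\Sigma_t^2=\sum_{s=t_1}^{t-1}w_s^2.$$
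All estimates below are uniform in $t\in[2t_1,T]$. Because of the truncation, $P_s=(1+o(1))(t_1/s)^\mu$ on every sample path, uniformly in $s\ge t_1$. The factor $P_{s+1}$ is known before the draws of round $s$. So $M_t$ is a martingale with increments bounded by $Cw_s$. On $\mathcal E'$,
$$\frac{x_t}{P_t}=x_{t_1}-M_t+O\Big(\sum_{s=t_1}^{t-1}\frac{w_s}s\Big)=x_{t_1}-M_t+o(\Sigma_t),\tag{16}$$
where the last step uses the Cauchy–Schwarz inequality.

*Step 3: The size of the martingale.* We have $\mathbb E\xi_s^2=\mathbb E[Q_i(\mathbf x_s,p_s)-\lambda^2x_s^2]$. Hence (14) implies $\sum_s(\mathbb E\xi_s^2-\sigma_i^2)^2\le C\sqrt T$.

The weights $w_s$ vary by a bounded factor over any $t_1$ consecutive indices in $[t_1,t-1]$. Thus $\max_sw_s^2\le C\Sigma_t^2/t_1$, and
$$\Big|\sum_{s=t_1}^{t-1}w_s^2(\mathbb E\xi_s^2-\sigma_i^2)\Big|\le C\Sigma_t^2\,T^{1/4}t_1^{-1/2}=o(\Sigma_t^2).$$
Orthogonality of the increments and Azuma's inequality give, respectively,
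$$\mathbb EM_t^2=(1+o(1))\frac{\alpha^2}{\sigma_i^2}\Sigma_t^2,\qquad\mathbb EM_t^4\le C\Sigma_t^4.$$

We must still restrict to $\mathcal E'$. Fix $J>0$, and let $Y$ be $x_{t_1}$ truncated to $[-J\Sigma_t,J\Sigma_t]$. Then $\mathbb E(Y-M_t)^2\ge\mathbb EM_t^2$, because $\mathbb E[YM_t]=0$. If $|M_t|\le J\Sigma_t$, then $|Y-M_t|\le\min\{|x_{t_1}-M_t|,2J\Sigma_t\}$. Otherwise $|Y-M_t|\le2|M_t|$. Therefore
$$\mathbb E\big[(x_{t_1}-M_t)^2\mathbb 1_{\mathcal E'}\big]\ge\mathbb EM_t^2-4J^2\Sigma_t^2\big(1-\mathbb P(\mathcal E')\big)-\frac{C\Sigma_t^2}{J^2}.$$
Let $T\to\infty$ and then $J\to\infty$. With (16), we obtain
$$\mathbb Ex_t^2\ge(1-o(1))\frac{\alpha^2}{\sigma_i^2}\sum_{s=t_1}^{t-1}\frac1{s^2}\Big(\frac st\Big)^{2\mu}.\tag{17}$$

*Step 4: Summation.* For $t\ge t_1\log T$, the sum in (17) is at least
$$\frac1t\sum_{s=t_1}^{t-1}\frac1s\Big(\frac st\Big)^{2\mu}=\frac{1+o(1)}{2\mu t}.$$
So every coordinate satisfies $\mathbb Ex_t^2\ge(1-o(1))\alpha/(2\lambda t)$. Summing over $t$ and $i$ gives $\mathbb ER(T)\ge\frac{\alpha d}4(\frac12-\epsilon-o(1))\log T$. Letting $\epsilon\to0$ proves (8).

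For (9), choose $i$ with $\sigma_i=\sigma$. Keep only the terms $s<2t_1$ in (17), and sum over $t\in[T/2,T]$. This gives $\mathbb ER(T)\ge c(T/t_1)^{1-2\mu}$. Letting $\epsilon\to0$ proves (9). ■

### C. Proof of Theorem 4

*Step 1: A one-step inequality.* Put
$$\mathbf y_t=\mathbf x_t-\mathbf x^*,\qquad\Delta_t=F(\mathbf x_t)-F(\mathbf x^*),\qquad\Phi_t=\sum_iS_{t-1,i}y_{t,i}^2.$$
The projection is nonexpansive in its own norm, so
$$\Phi_{t+1}\le\Phi_t+\sum_i(S_{t,i}-S_{t-1,i})y_{t,i}^2-2\alpha\langle\mathbf m_t,\mathbf y_t\rangle+\alpha^2\sum_i\frac{m_{t,i}^2}{S_{t,i}}.$$
Strong convexity gives $\Delta_t\ge\frac\lambda2\|\mathbf y_t\|^2$ and $\langle\nabla F(\mathbf x_t),\mathbf y_t\rangle\ge\max\{\Delta_t,\lambda\|\mathbf y_t\|^2\}$.

Fix $\tau\in(G^2,2\alpha\lambda)$, and put $\tau'=2\alpha-\tau/\lambda>0$. Separating conditional means from fluctuations, we obtain
$$\Phi_{t+1}+\tau'\Delta_t\le\Phi_t+\Gamma_t+\xi_t+e_t.\tag{18}$$
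Here $\xi_t$ is a bounded martingale difference, and
$$\Gamma_t=\sum_i(U_{t,i}-\tau)y_{t,i}^2,\qquad U_{t,i}=(1-\gamma)v_{t-1,i}+\gamma Q_i(\mathbf x_t,p_t),\qquad e_t=\alpha^2\sum_i\frac{\hat G_{t,i}^2}{S_{t,i}}+C\nu^t.$$
By (12), $\gamma\hat G_{t,i}^2/S_{t,i}\le\log(S_{t,i}/S_{t-1,i})$. Hence, on every sample path,
$$\sum_{t\le T}e_t\le\frac{\alpha^2d}\gamma\log T+C.\tag{19}$$

Under uniform sampling, $U_{t,i}\le G^2$ and so $\Gamma_t\le0$. Summing the expectation of (18) and letting $\tau\downarrow G^2$ proves the last statement of the theorem.

From now on we use the EXP3 sampler. Fix $h\in[0,1)$ with $h>1-\tau/\sigma^2$. Then choose $\epsilon>0$ such that
$$\sigma_i^2+3\epsilon-\tau\le h(\sigma_i^2-4\epsilon)\qquad\text{for all }i.\tag{20}$$
Include $\xi_t$ and $\langle p_*-p_t,\hat l_t-\mathbb E_t\hat l_t\rangle$ in the family that defines $\mathcal E$.

We will find constants $c_0,H>0$ and an integer $M$ such that, with $t_0=\lceil c_0\sqrt T\rceil$, the following holds on $\mathcal E$ for all large $T$:
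$$\Gamma_t\le\frac{h_t}t\Phi_t,\qquad h_t=\begin{cases}0,&t\le t_0,\\H,&t_0<t\le Mt_0,\\h,&Mt_0<t\le T.\end{cases}\tag{21}$$

*Step 2: The early rounds.* Lemma 1 with $p=p_1$ gives $D(p_1\|p_t)\le C\alpha_pt$. Since $\tau>G^2$, Pinsker's inequality lets us choose $c_0$ so small that $G^2/(Np_t^j)^2\le\tau$ for all $j$ and all $t\le t_0$. In these rounds, $\hat G_{t,i}^2\le\tau$ and $\Gamma_t\le0$ on every sample path.

*Step 3: The transition.* We continue by induction on $\mathcal E$. Let $t>t_0$, and assume (21) for all earlier rounds. Put $\Psi_n=\Phi_n+\tau'\sum_{s<n}\Delta_s$. Summing (18) gives, for $n\le t$,
$$\Psi_n\le B_n:=C\sqrt n\log T+\sum_{s<n}\frac{h_s}s\Psi_s.$$
For $n<t$, this implies $B_{n+1}\le(1+h_n/n)B_n+Cn^{-1/2}\log T$. We also have $\prod_{s<k\le n}(1+h_k/k)\le M^H(n/s)^h$. With $h'=\max\{h,3/4\}<1$, we conclude that
$$\Psi_n\le CM^Hn^{h'}\log T\qquad(n\le t).\tag{22}$$
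In particular, $\Psi_n=o(n)$ uniformly for $T^{1/4}\le n\le t$.

The matrix with rows $\mathbf b^j$ has no zero column. So there is $c_1>0$ such that $Q_i(\mathbf x,p)\ge c_1$ for all $i$, all $p\in\mathcal P$ and all $\mathbf x$ in a fixed neighborhood of $\mathbf x^*$. By (22), for each $n\in[T^{1/4},t]$, at least half of the iterates before time $n$ lie in this neighborhood. Using (12) and the definition of $\mathcal E$, we get, with $c_2=\gamma c_1/4$,
$$S_{n-1,i}\ge c_2n,\qquad\|\mathbf y_n\|^2\le\frac{\Phi_n}{c_2n}=o(1)\qquad(T^{1/4}\le n\le t).\tag{23}$$
Since $U_{t,i}\le G^2/\theta^2$, the choice $H=G^2/(\theta^2c_2)$ proves (21) when $t\le Mt_0$.

*Step 4: The late rounds.* Let $t>Mt_0$, and put $Z_n=D(p_*\|p_n)\in[0,\log(1/p_{\min})]$. Choose $\zeta>0$ such that $D(p_*\|p)\le2\zeta$ implies $|Q_i(\mathbf x^*,p)-\sigma_i^2|\le\epsilon/2$ for all $i$. By compactness, there is $c_3>0$ such that $V_*(p)-V_*(p_*)\ge3c_3$ whenever $D(p_*\|p)\ge\zeta$.

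By (23), $V_n=V_*+o(1)$ uniformly on $\mathcal P$ for $t_0\le n\le t$. Suppose that $t_0\le k\le n\le t$ and that $Z_s\ge\zeta$ for all $s\in[k,n)$. Lemma 1 then gives
$$Z_n\le Z_k+\alpha_p\big(-2c_3(n-k)+\sqrt{n-k}\log T\big)\le Z_k-c_3\alpha_p(n-k)+o(1).\tag{24}$$

Choose an integer $M_1$ with $c_3c_0c_p(M_1-1)>1+\log(1/p_{\min})$. For $n\in[M_1t_0,t]$, take the smallest $k$ with the property above. We cannot have $k=t_0$, since (24) would make $Z_n$ negative. Thus $Z_{k-1}<\zeta$, so $Z_k\le\zeta+C\alpha_p$, and (24) gives $Z_n\le2\zeta$. Together with (23), this shows that
$$|Q_i(\mathbf x_n,p_n)-\sigma_i^2|\le\epsilon\qquad(M_1t_0\le n\le t).$$

Apply (13) at time $t-1$, with $n=\lfloor tM_1/M\rfloor$ and $X_s=\hat G_{s,i}^2-Q_i(\mathbf x_s,p_s)$. For a sufficiently large constant $M$,
$$|v_{t-1,i}-\sigma_i^2|\le C(M_1/M)^\gamma+\epsilon+o(1)\le3\epsilon.$$
Hence $U_{t,i}\le\sigma_i^2+3\epsilon$ and $S_{t-1,i}/t\ge\sigma_i^2-4\epsilon$. Now (20) gives (21), which completes the induction.

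The choices of $c_0,H,M_1,M$ do not depend on the constant in (22). That constant only affects how large $T$ must be.

*Step 5: Expectations.* The variables $\Gamma_t$ and $e_t$ are bounded, and $\mathbb P(\mathcal E^c)\le T^{-3}$. By (21) and (23),
$$\mathbb E\Gamma_t\le\frac{h_t}t\mathbb E\Phi_t+CT^{-3}\quad(t\le T),\qquad\mathbb Ee_t\le\frac Ct\quad(T^{1/4}\le t\le T).$$
Summing (18) and using (19), we obtain
$$\tau'\,\mathbb ER(T)\le\frac{\alpha^2d}\gamma\log T+C+\sum_{t_0<t\le T}\frac{h_t}t\mathbb E\Phi_t.\tag{25}$$

It remains to bound $\mathbb E\Phi_t$. Step 2 and (19) give $\mathbb E\Phi_{\lceil T^{1/4}\rceil}\le C\log T$. By (12), $\tau'\Delta_t\ge c\Phi_t/t$. Therefore
$$\mathbb E\Phi_{t+1}\le\Big(1-\frac ct\Big)\mathbb E\Phi_t+\frac Ct\qquad(T^{1/4}\le t\le t_0),$$
and so $\mathbb E\Phi_{t_0+1}\le C$.

For $t>t_0$, we have $\mathbb E\Phi_{t+1}\le(1+h_t/t)\mathbb E\Phi_t+C/t$. This gives $\mathbb E\Phi_t\le C$ for $t_0<t\le Mt_0$. If $h>0$, it also gives $\mathbb E\Phi_t\le C(t/t_0)^h$ for all $t>t_0$. The last sum in (25) is thus $O(1)$ when $h=0$ and $O(T^{h/2})$ when $h>0$.

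Letting $\tau\uparrow2\alpha\lambda$ and $h\downarrow\max\{0,1-2\alpha\lambda/\sigma^2\}$ proves (10). If $2\alpha\lambda>\bar\sigma^2$, we may take $h=0$ for any $\tau\in(\bar\sigma^2,2\alpha\lambda)$. Letting $\tau\downarrow\bar\sigma^2$ proves (11). ■
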